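# The Price of Minimaxity in Estimating Means of Multivariate Normal Mixtures

Claude

*Autonomous unpublished manuscript*

Suppose that, given an unobserved variable $V$, the vector $X$ is $N_p(\theta,V\Sigma)$. The matrix $\Sigma$ and the law $F$ of $V$ are known, $EV<\infty$, and $v_0$ is the left endpoint of the support of $F$. We ask whether an arbitrary estimator of $\theta$ can be replaced by an exactly minimax one with almost no increase in risk. For $\Sigma=I$, squared error loss and $\|\theta\|^2=O(p)$, this can always be done at a cost $o(p)$ if and only if $V\le 2v_0$ almost surely. Sufficiency follows from a finite-dimensional bound, valid for $p\ge3$, $v_0>0$, every $\Sigma$ and every positive definite quadratic loss. In the spherical case we also find the exact limiting cost for every contaminated normal law. When $EV^2$ and $EV^{-1}$ are finite, we find the limiting least Bayes risk of minimax estimators under every i.i.d. prior with finite variance.

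*Key words and phrases:* minimax estimator, normal mixture, Stein's differential inequality, restricted Bayes risk, quadratic loss.

## 1. INTRODUCTION

Let $X=(X_1,\dots,X_p)'$ have the density
$$
\int (2\pi v)^{-p/2}|\Sigma|^{-1/2}e^{-(x-\theta)'\Sigma^{-1}(x-\theta)/2v}\,dF(v), \tag{1.1}
$$
where $\Sigma$ is known and positive definite, and $F$ is the known law of a variable $V>0$ with $EV<\infty$. Write $v_0\ge0$ for the left endpoint of the support of $F$. The mean $\theta$ is to be estimated under the loss
$$
(a-\theta)'Q(a-\theta), \tag{1.2}
$$
with $Q$ positive definite. The estimator $X$ is minimax, with constant risk $\operatorname{tr}(Q\Sigma)EV$. Thus $\delta$ is minimax exactly when its *saving* $\Delta(\theta,\delta)=R(\theta,X)-R(\theta,\delta)$ is nonnegative for all $\theta$.

Strawderman [21] and Berger [1] found minimax estimators of James–Stein type for (1.1). Chou and Strawderman [7] showed how to modify homogeneous solutions of Stein's [20] inequality $\|g\|^2+2\nabla\cdot g\le0$, under a unimodality condition, so that they give minimax estimators for mixtures. Their aim was to carry over rules that exploit structure in $\theta$, such as moving averages and limited translation rules. Further sufficient conditions are due to Brandwein and Strawderman [5], Maruyama [17], Fourdrinier, Kortbi and Strawderman [11], and Fathi et al. [10]. Each of these results treats estimators of a prescribed form.

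Here we ask how far such a programme can go: does *every* estimator have a minimax modification that keeps its good risk behaviour? For $\Sigma=Q=I$ define the price of minimaxity, per coordinate, by
$$
c_p(P)=\frac1p\,\sup_{\delta}\ \inf_{\delta^*\ \mathrm{minimax}}\ \sup_{\|\theta\|^2\le Pp}\{R(\theta,\delta^*)-R(\theta,\delta)\}. \tag{1.3}
$$
Here $\delta$ ranges over all estimators with finite risk, and $\delta^*$ must be minimax on the whole of $\mathbb R^p$. Clearly $0\le c_p(P)\le EV$.

The closest earlier work concerns the normal law and the restricted Bayes problem of Hodges and Lehmann [14]; see Efron and Morris [9], Bickel [4], and Koenker and Gu [16]. Berger [2] observed, for normal priors, that the Stein effect makes minimaxity inexpensive in several dimensions. Hansen [13] gave risk bounds for a class of orthogonally equivariant minimax rules. George [12] and Bhagwat, Strawderman and George [3] constructed minimax estimators that do well near several targets. Our concern is the effect of mixing, which turns out to have a sharp threshold.

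In Section 2 we show, for $p\ge3$ and $v_0>0$, that every estimator has a minimax modification which solves Stein's inequality in the weak sense. For $\Sigma=Q=I$ and fixed $F$, the risk increases by at most
$$
p\,E\frac{(V-2v_0)_+^2}{V}+O\!\left(\sqrt p\,\log(2+\|\theta\|^2/p)\right). \tag{1.4}
$$
In Section 3 we prove that $c_p(P)\to0$ for every $P$ if and only if $V\le2v_0$ almost surely. We also show that the first term of (1.4) gives the exact price, as $p\to\infty$ and then $P\to\infty$, for a class of mixing laws that includes all two-point laws. In Section 4, assuming $\Sigma=Q=I$ and $EV^2+EV^{-1}<\infty$, we reduce the limiting restricted Bayes problem for i.i.d. priors to a convex problem on the half-line. Section 5 contains applications.

The modifications are obtained by separation arguments, and we give no algorithm for them. The value of the limiting price (1.3) for general $F$ remains open.

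## 2. MINIMAX MODIFICATION OF AN ARBITRARY ESTIMATOR

We use the change of variables of [7]. Let $B'B=Q$, and put
$$
D=B\Sigma B',\qquad Y=D^{-1}BX,\qquad \mu=D^{-1}B\theta,\qquad d=(\operatorname{tr}D^2)^{1/2}.
$$
Then $Y=\mu+\sqrt V D^{-1/2}Z$, with $Z\sim N_p(0,I)$ independent of $V$. Every estimator has the form $X+B^{-1}g(Y)$, with loss $\|D(Y-\mu)+g(Y)\|^2$. We write $\Delta(\theta,g)$ for its saving.

A *test function* is a nonnegative smooth function of compact support. A locally square integrable $g$ is a *weak solution* of
$$
\|g\|^2+2v_0\nabla\cdot g\le0 \tag{2.1}
$$
if $S(\lambda,g)=\int(2v_0\,g\cdot\nabla\lambda-\|g\|^2\lambda)\,dy\ge0$ for every test function $\lambda$.

In this section $v_0>0$. After dividing $X$ by $\sqrt{v_0}$ we may take $v_0=1$, and we do so in Lemmas 1–4. Let $f_v$ be the $N_p(0,vD^{-1})$ density, and let $E_v$ denote expectation given $V=v$.

**Lemma 1.** *If $g$ is a weak solution of (2.1), then $X+B^{-1}g(Y)$ is minimax.*

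*Proof.* Write $f=f_v(\cdot-\mu)$. Take smooth cutoffs $\chi_n\uparrow1$ of compact support with $\sup\|\nabla\chi_n\|\to0$. From $S(\chi_n^2f,g)\ge0$ and the Cauchy–Schwarz inequality,
$$
\int\|g\|^2\chi_n^2f\le4\int\|2\nabla\chi_n+\chi_n\nabla\log f\|^2f .
$$
Hence $E_v\|g\|^2<\infty$. Letting $n\to\infty$ in $S(\chi_n^2f,g)\ge0$ gives
$$
E_v\|g\|^2\le2\int g\cdot\nabla f. \tag{2.2}
$$
The saving given $V=v$ is $2v\int g\cdot\nabla f-E_v\|g\|^2\ge(v-1)E_v\|g\|^2\ge0$. ∎

Let $\Pi$ be a prior with finite support, and put
$$
m(y)=\iint f_v(y-\mu)\,dF\,d\Pi,\qquad M(y)=\iint vf_v(y-\mu)\,dF\,d\Pi .
$$
These functions are smooth and positive, and $M/m=E(V\mid Y)\ge1$. The Bayes saving of $g\in L^2(m)$ is $\int(2g\cdot\nabla M-\|g\|^2m)$. For a test function $\lambda$, completing the square gives
$$
W(\lambda):=\int\frac{\|\nabla M+\nabla\lambda\|^2}{m+\lambda}
=\sup_g\left\{\int\Delta(\theta,g)\,d\Pi+S(\lambda,g)\right\}, \tag{2.3}
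$$
where $g$ may be restricted to bounded functions of compact support. In particular $W(0)$ is the largest possible Bayes saving. For degenerate $F$ this is Brown's [6] identity.

The next lemma is a Lagrangian argument of the kind used in [14].

**Lemma 2.** *Let $\epsilon(\theta)$ be a finite function such that $W(0)-W(\lambda)\le\int\epsilon\,d\Pi$ for all finitely supported $\Pi$ and all test functions $\lambda$. Then for every estimator $\delta$ there is a weak solution $g$ of (2.1) with $\Delta(\theta,g)\ge\Delta(\theta,\delta)-\epsilon(\theta)$ for all $\theta$.*

*Proof.* Put $b(\theta)=\Delta(\theta,\delta)-\epsilon(\theta)$. By hypothesis, $\int b\,d\Pi\le W(\lambda)$ for all $\Pi$ and $\lambda$. Only points with $b(\theta)>-\infty$ matter. If there are none, take $g=0$.

Fix finitely many such points $\theta_i$, finitely many test functions $\lambda_j$, and $\eta>0$. We claim that some bounded $g$ of compact support satisfies
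$$
\Delta(\theta_i,g)\ge b(\theta_i)-\eta,\qquad S(\lambda_j,g)\ge-\eta\qquad\text{for all }i,j. \tag{2.4}
$$
Suppose not. Since the left sides are concave in $g$, a separating hyperplane gives nonnegative weights $\pi_i,c_j$, with total sum one, such that
$$
\sum\pi_i\{\Delta(\theta_i,g)-b(\theta_i)\}+\sum c_jS(\lambda_j,g)\le-\eta
$$
for all such $g$. The choice $g=0$ shows that $\sum\pi_i>0$. Dividing by this sum and using (2.3), we obtain $\Pi$ and $\lambda$ with $W(\lambda)<\int b\,d\Pi$, a contradiction.

Now work in $L^2$ of the law of $Y$ under one fixed $\theta_1$ with $b(\theta_1)>-\infty$. This law has a continuous positive density. Each condition in (2.4) defines a convex set, which is closed by Fatou's lemma or by local $L^2$ convergence, and hence is weakly closed. The condition at $\theta_1$ defines a ball, which is weakly compact. By the finite intersection property, one $g$ satisfies all the conditions for all $\eta>0$. ∎

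To bound $W(\lambda)$ from below we shall use a variable multiple of $\nabla\log M$ as a trial field. The following lemma supplies the multiplier.

**Lemma 3.** *For $0\le\alpha<1$ and $r\ge1$, put*
$$
\gamma(\alpha,r)=\min\left\{2,\frac r{r-\alpha},\frac8r\right\},\qquad
\Gamma(\alpha,r)=\int_1^r\gamma(\alpha,t)\,dt,\qquad
\omega(\alpha)=\min_{r\ge1}\frac{r^2}{r-\alpha}.
$$
*Then $\Gamma$ is continuously differentiable, $0\le\Gamma\le8\log r$, and, with $\Gamma_\alpha=\partial\Gamma/\partial\alpha$,*
$$
2\gamma r-\gamma^2(r-\alpha)\ge\omega+\Gamma_\alpha^2/256. \tag{2.5}
$$

*Proof.* The function $q(r)=r^2/(r-\alpha)$ attains its minimum $\omega\le4$ at $r_0=\max(1,2\alpha)$. It then increases, and reaches $8$ at a point $r_1\le8$. The three expressions defining $\gamma$ apply on $[1,r_0)$, $[r_0,r_1]$ and $(r_1,\infty)$ respectively. Therefore
$$
\Gamma_\alpha=\int_{[1,r]\cap[r_0,r_1]}\frac{t\,dt}{(t-\alpha)^2}.
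$$
This is continuous, and $0\le\Gamma_\alpha\le4(\min(r,r_1)-r_0)_+$. The bound on $\Gamma$ follows from $\gamma\le8/r$.

For $r<r_0$, the left side of (2.5) is $4\alpha=\omega$, and $\Gamma_\alpha=0$. On $[r_0,r_1]$ the left side is $q(r)$, and
$$
q'(r)=\frac{r(r-2\alpha)}{(r-\alpha)^2}\ge\frac{r-r_0}8,
$$
so $q(r)-\omega\ge(r-r_0)^2/16\ge\Gamma_\alpha^2/256$. For $r>r_1$ the left side is $16-64/q(r)>8\ge\omega+4$, while $\Gamma_\alpha^2\le28^2<4\cdot256$. ∎

Define
$$
\kappa(\theta)=p^{-2}\operatorname{tr}D\,\left(\operatorname{tr}D^{-1}+\|\mu\|^2/v_0\right)\ge1 .
$$
When $\Sigma=Q=I$ we have $d=\sqrt p$ and $\kappa(\theta)=1+\|\theta\|^2/(pv_0)$.

**Lemma 4.** *Let $p\ge3$ and $\varphi(v)=(v-2)_+^2/v$. There is an absolute constant $C$ such that, for every finitely supported $\Pi$ and every test function $\lambda$,*
$$
W(0)-W(\lambda)\le\operatorname{tr}D\;E\varphi(V)+Cd\left\{EV+\int\log\kappa\,d\Pi\right\}.
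$$

*Proof.* Expectations below include $\theta\sim\Pi$. Put $\xi=Z'DZ-\operatorname{tr}D$, so that $E\xi_+=E\xi_-\le d$ and $E\xi^4\le60d^4$. Let $\nabla^2$ be the Laplacian. Differentiating $f_v$ twice gives, for bounded $k$,
$$
\int k\,\nabla^2M=E[\xi k(Y)],\qquad\int k\,\nabla^2m=E[\xi k(Y)/V]. \tag{2.6}
$$
Set
$$
h=m/M\in(0,1],\qquad\alpha=1-h,\qquad r=1+\lambda/M,\qquad\psi=\nabla M/M .
$$

We first show that $h$ has a small gradient on average. Since $M\nabla h=\nabla m-h\nabla M$, integration by parts and (2.6) give
$$
\int M\|\nabla h\|^2=-\int h\,\nabla^2m+\frac12\int h^2\,\nabla^2M\le\frac32d. \tag{2.7}
$$
To justify the integration by parts, insert the cutoffs $\chi_n$. The extra terms tend to zero because $h$ is bounded and $\nabla m$, $\nabla M$ are integrable.

Next, $\nabla(M+\lambda)=M(r\psi+\nabla r)$ and $m+\lambda=M(r-\alpha)$. Evaluate $\gamma$, $\Gamma$ and $\omega$ at $\alpha(y)$ and $r(y)$. With the trial field $\gamma\psi$, the identity $\gamma\nabla r=\nabla\Gamma+\Gamma_\alpha\nabla h$ and (2.5) yield
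$$
\begin{aligned}
\frac{\|\nabla(M+\lambda)\|^2}{m+\lambda}
&\ge M\left[\{2\gamma r-\gamma^2(r-\alpha)\}\|\psi\|^2+2\gamma\,\psi\cdot\nabla r\right]\\
&\ge M\left[(\omega+\Gamma_\alpha^2/256)\|\psi\|^2+2\psi\cdot\nabla\Gamma+2\Gamma_\alpha\,\psi\cdot\nabla h\right]\\
&\ge M\omega\|\psi\|^2+2\nabla M\cdot\nabla\Gamma-256M\|\nabla h\|^2 .
\end{aligned}
$$
As a function of $y$, $\Gamma$ has compact support. Integrating, and using (2.6) and (2.7), we get
$$
W(\lambda)\ge\int M\omega\|\psi\|^2-16E[\xi_+\log r(Y)]-384d. \tag{2.8}
$$

We have $\omega=1/h$ for $h\ge\frac12$, and $\omega=4(1-h)$ otherwise. Thus $1-h\omega=(1-2h)_+^2$. Also $\nabla M/m=-E\{D(Y-\mu)\mid Y\}$, so $\|\nabla M/m\|^2\le E(VZ'DZ\mid Y)$. Therefore
$$
\begin{aligned}
W(0)-\int M\omega\|\psi\|^2
&=E\left[\|\nabla M/m\|^2(1-2h)_+^2\right]\\
&\le\operatorname{tr}D\;E[V(1-2h)_+^2]+E[V\xi_+]\\
&\le\operatorname{tr}D\;E\varphi(V)+d\,EV.
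\end{aligned} \tag{2.9}
$$
The last step uses $E[V(1-2h)_+^2]=E\varphi(E(V\mid Y))$ and the convexity of $\varphi$.

It remains to bound the logarithmic term. We may assume $W(\lambda)\le W(0)$, and $W(0)\le\operatorname{tr}D\;EV$. Apply Hardy's inequality $4\int\|\nabla u\|^2\ge(p-2)^2\int u^2/\|y\|^2$ to $u=\sqrt{M+\lambda}$. Since $m\le M$,
$$
W(\lambda)\ge\int\frac{\|\nabla(M+\lambda)\|^2}{M+\lambda}\ge(p-2)^2E\frac{r(Y)}{\|Y\|^2}.
$$
Hence $E[r/\|Y\|^2]\le9\beta$, where $\beta=p^{-2}\operatorname{tr}D\;EV$. Put $t=(\operatorname{tr}D^{-1}+\|\mu\|^2)EV$. On the event $\xi>0$, write
$$
r=\frac{d\,r}{\beta\xi\|Y\|^2}\cdot\frac{\xi\|Y\|^2}{d\,t}\cdot\beta t .
$$
Applying $\log x\le x$ to the first two factors gives
$$
\xi_+\log r\le\frac{d\,r}{\beta\|Y\|^2}+\frac{\xi^2\|Y\|^2}{d\,t}+\xi_+\log(\beta t).
$$
By the Cauchy–Schwarz inequality and $E(Z'D^{-1}Z)^2\le3(\operatorname{tr}D^{-1})^2$, we have $E(\xi^2\|Y\|^2\mid\theta)\le27d^2t$. Also $\beta t=(EV)^2\kappa(\theta)\ge1$. Thus
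$$
E[\xi_+\log r]\le d\left\{36+2\log EV+\int\log\kappa\,d\Pi\right\}.
$$
Together with (2.8), (2.9) and $EV\ge1$, this proves the lemma. ∎

**Theorem 1.** *Let $X$ have the density (1.1), with $p\ge3$ and $v_0>0$. For every estimator $\delta$ there is a weak solution $g$ of (2.1) such that $\delta^*=X+B^{-1}g(Y)$ is minimax under the loss (1.2) and, for all $\theta\in\mathbb R^p$,*
$$
R(\theta,\delta^*)\le R(\theta,\delta)+\operatorname{tr}(Q\Sigma)\,E\frac{(V-2v_0)_+^2}{V}+Cd\,\{EV+v_0\log\kappa(\theta)\}. \tag{2.10}
$$
*Here $C$ is an absolute constant.*

*Proof.* For $v_0=1$, combine Lemmas 4, 2 and 1. The general case follows by scaling. ∎

*Remark 1.* Among solutions of (2.1), the middle term of (2.10) cannot be reduced for any $F$. Take $\Sigma=Q=I$ and $v_0=1$. By (2.2), $E_v\|g\|^2\le4p/v$. The risk given $V=v$ is therefore at least $(\sqrt{pv}-2\sqrt{p/v})_+^2=p\varphi(v)$ at every $\theta$, whereas $\delta\equiv0$ has risk zero at the origin.

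## 3. A NECESSARY AND SUFFICIENT CONDITION

From now on $\Sigma=Q=I$, and $g(x)=\delta(x)-x$.

Remark 1 does not determine the price (1.3). A minimax estimator need not satisfy (2.1), since it may lose for small values of $V$ and recover the loss for large ones. We shall find priors for which this recovery is impossible.

Let $L$ be a locally finite measure on $[0,\infty)$. Let $a_L(u)$ be the conditional mean of $v$ given $s+v=u$ under $L(ds)F(dv)$, so that $0\le a_L(u)\le u$. For a function $J\ge0$, put
$$
K(L,J)=\int J(u)\,a_L(u)^2\,(L*F)(du). \tag{3.1}
$$
For a probability measure $\Pi_0$ on $\mathbb R^p$, let $n_u$ be the density of $\Pi_0*N_p(0,uI)$, and let $\mathcal I(u)=\int\|\nabla n_u\|^2/n_u$. This Fisher information is nonincreasing in $u$, and $\mathcal I(u)\le p/u$. Finally, put
$$
\Pi_L=\int\Pi_0*N_p(0,sI)\,L(ds).
$$
The letter $A$ will always denote a probability measure of compact support in $[0,\infty)$. We write $\mathcal L(A)$ for the set of finite measures $L\ge A$ of compact support in $[0,\infty)$.

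**Lemma 5.** *If $\delta$ is minimax and $L\in\mathcal L(A)$, then*
$$
\int\Delta(\theta,\delta)\,d\Pi_A\le K(L,\mathcal I).
$$
*For $L=A$ the inequality holds for every $\delta$.*

*Proof.* If $\delta$ is minimax, then $\Delta\ge0$ and $E_\theta\|g\|^2\le4pEV$. Hence
$$
\int\Delta\,d\Pi_A\le\int\Delta\,d\Pi_L
=\iint\{2a_L(u)\,g\cdot\nabla n_u-\|g\|^2n_u\}\,dx\,(L*F)(du)\le K(L,\mathcal I).
$$
The integrals converge absolutely by the Cauchy–Schwarz inequality, since $a_L(u)^2\mathcal I(u)\le pu$. For $L=A$ the same computation applies to any $\delta$ of finite Bayes risk, and the other case is trivial. ∎

The next proof uses Shannon's random coding argument. The abrupt change of the estimation error of a good code at its decoding threshold is known in information theory; see Merhav, Guo and Shamai [18]. We prove the form that we need. Fano's inequality, the Gaussian maximum entropy bound and de Bruijn's identity can be found in [8].

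**Lemma 6.** *Let $w>0$ and $J_w(u)=u^{-1}1\{u<w\}$. If $L\in\mathcal L(A)$ and $L*F$ has no atom at $w$, then*
$$
\lim_{P\to\infty}\liminf_{p\to\infty}c_p(P)\ge K(A,J_w)-K(L,J_w).
$$

*Proof.* Fix $P>w$. Draw $N=\lceil p^{-1}(P/w)^{p/2}\rceil$ independent points uniformly from the ball of radius $\sqrt{Pp}$ about the origin, and let $\Pi_0$ be uniform on them. Suppose that $X$ is a point $c\sim\Pi_0$ plus independent noise. Call it a *confusion* if another of the points lies within $\sqrt{wp}$ of $X$. Averaged over the draw, a confusion has probability at most $(N-1)(w/P)^{p/2}\le1/p$, whatever the noise.

By Markov's inequality we can fix $N$ distinct points for which this probability is at most $3/p$ under each of two noise laws:

- $N_p(0,(s+v)I)$, with $(s,v)\sim A\times F$;
- $N_p(0,w_pI)$, with $w_p=w(1-p^{-1/4})$.

We first construct an estimator with large Bayes saving under $\Pi_A$. Let $a$ be continuous with compact support in $(0,w)$. Let $\hat c$ be the point nearest to $x$, and put
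$$
\hat u=\|x-\hat c\|^2/p,\qquad g(x)=-\frac{a(\hat u)}{\hat u}(x-\hat c).
$$
Then $\|g\|^2/p$ is bounded. When there is no confusion, $g(X)$ is unchanged if $\hat c$ is replaced by $c$ in both formulas. Given $(s,v)$, we have $\|X-c\|^2/p\to s+v$ and $(X-\theta)\cdot(X-c)/p\to v$ in probability. The difference of losses, divided by $p$, is bounded in $L^2$. Therefore
$$
\frac1p\int\Delta(\theta,g)\,d\Pi_A\to\iint\frac{2v\,a(s+v)-a(s+v)^2}{s+v}\,A(ds)F(dv). \tag{3.2}
$$
By $L^2$ approximation of $a_A$, the supremum of the right side over $a$ is $K(A,J_w)$.

We next bound $\mathcal I(u)$ for $u>w$. Let $\mathcal E(u)$ be the differential entropy of $n_u$. At noise variance $w_p$ we have $\Pr(\hat c\ne c)\to0$. By Fano's inequality, the mutual information between $c$ and $X$ is at least $(1-o(1))\log N-\log2$. Hence
$$
\mathcal E(w_p)\ge\frac p2\log\frac Pw+\frac p2\log(2\pi ew_p)-o(p)=\frac p2\log(2\pi eP)-o(p).
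$$
On the other hand, $\mathcal E(u)\le\frac p2\log\{2\pi e(P+u)\}$. Since $\mathcal E'=\mathcal I/2$ and $\mathcal I$ is nonincreasing,
$$
\limsup_p\frac{\mathcal I(u)}p\le\frac{\log(1+u/P)}{u-w},\qquad u>w.
$$
Lemma 5 and Fatou's lemma now show that the upper limit of the largest Bayes saving per coordinate of a minimax estimator is at most
$$
K(L,J_w)+\int_{u>w}a_L(u)^2\min\left\{\frac1u,\frac{\log(1+u/P)}{u-w}\right\}(L*F)(du). \tag{3.3}
$$
The last integral tends to zero as $P\to\infty$, by dominated convergence.

Put $P'=2P+2\max\operatorname{supp}A+1$. Under $\Pi_A$, the event $\|\theta\|^2\le P'p$ has probability tending to one. For minimax $\delta^*$, the difference $R(\theta,\delta^*)-R(\theta,\delta)$ never exceeds $pEV$. It follows that $\liminf_pc_p(P')$ is at least $K(A,J_w)$ minus the quantity (3.3). Let $P\to\infty$. ∎

**Theorem 2.** *Let $\Sigma=Q=I$, and let $F$ be any law on $(0,\infty)$ with finite mean.*

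(a) *If $V\le2v_0$ almost surely, then $c_p(P)=O(p^{-1/2})$ for every $P$. Otherwise $\liminf_pc_p(P)>0$ for all sufficiently large $P$.*

(b) *Suppose that $F$ has an atom at $v_0$, and that its remaining mass lies in an interval $[v_1,v_2]$ with $v_2-v_1<v_1-v_0$. Then*
$$
\lim_{P\to\infty}\liminf_pc_p(P)=\lim_{P\to\infty}\limsup_pc_p(P)=E\frac{(V-2v_0)_+^2}{V}. \tag{3.4}
$$

*Proof.* The upper bounds in both parts follow from Theorem 1.

(a) Suppose that $\Pr(V>2v_0)>0$. Choose $u_0>2v_0$ in the support of $F$, and $\eta>0$ with $u_0-3\eta>2(v_0+\eta)$. Put $b=v_0+\eta$ and $w=u_0+2\eta$. Let $A$ be uniform on $[0,4\eta]$. Let $L$ be $A$ plus $t$ times Lebesgue measure on $[w-b,w]$, where $t>0$.

On $(w-\eta,w)$, the density $f$ of $A*F$ and the function $a_A$ satisfy
$$
f\ge\frac{F([u_0-2\eta,u_0+\eta])}{4\eta}>0,\qquad a_A\ge u_0-3\eta>2b .
$$
For $u<w$, the density of $(L-A)*F$ is $l(u)=t\Pr(V\le u-w+b)$. It vanishes below $w-\eta$ and lies in $(0,t]$ on $(w-\eta,w)$. Only values $v\le b$ contribute to it, so $a_L\le(a_Af+bl)/(f+l)$ on that interval. If $t$ is small enough, then throughout $(w-\eta,w)$
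$$
a_A^2f-a_L^2(f+l)\ge\frac{l\,\{a_A(a_A-2b)f-b^2l\}}{f+l}>0. \tag{3.5}
$$
Hence $K(A,J_w)>K(L,J_w)$. As $L*F$ has no atoms, Lemma 6 applies.

(b) Let $A$ be the unit mass at $0$, and take $v_2<w<2v_1-v_0$. Let $L-A$ be the image under $u\mapsto u-v_0$ of the measure
$$
\frac{(u-2v_0)_+}{v_0F(\{v_0\})}\,F(du).
$$
Under $(L-A)\times F$, the event $s+v\le w$ forces $v=v_0$. Thus on $(2v_0,w]$ we have $(L*F)(du)=v_0^{-1}(u-v_0)F(du)$ and $a_L(u)=2v_0$. On $[0,2v_0]$ the measure $L-A$ contributes nothing. Therefore
$$
K(A,J_w)-K(L,J_w)=\int_{u>2v_0}\frac{u^2-4v_0(u-v_0)}u\,F(du)=E\frac{(V-2v_0)_+^2}V,
$$
and Lemma 6 completes the proof. ∎

## 4. THE BEST MINIMAX ESTIMATORS FOR EXCHANGEABLE MEANS

Limited translation rules are meant to exploit the empirical distribution of the $\theta_i$. We now determine, in the limit, how much any minimax estimator can gain from that distribution.

Let $G$ be a law on $\mathbb R$ with finite variance and no normal component; that is, $G$ is not of the form $H*N(0,s)$ with $s>0$. Let $J_G(u)$ be the Fisher information of $G*N(0,u)$, and take $\Pi_0=G^{\otimes p}$. Under $\Pi_A$ one draws $s\sim A$, and then draws the $\theta_i$ independently from $G*N(0,s)$. Every law with finite variance has this form for some $G$ and $s$, as one sees by removing its largest normal component. Degenerate $A$ therefore cover all i.i.d. priors with finite variance.

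**Theorem 3.** *Let $\Sigma=Q=I$, and assume that $EV^2$ and $EV^{-1}$ are finite. Then*
$$
\lim_{p\to\infty}\frac1p\sup_\delta\int\Delta(\theta,\delta)\,d\Pi_A=K(A,J_G), \tag{4.1}
$$
$$
\lim_{p\to\infty}\frac1p\sup_{\delta\ \mathrm{minimax}}\int\Delta(\theta,\delta)\,d\Pi_A=\inf_{L\in\mathcal L(A)}K(L,J_G). \tag{4.2}
$$
*Both limits are unchanged if $\delta$ is required to be permutation equivariant.*

*Proof.* Since $\mathcal I=pJ_G$, Lemma 5 gives both upper bounds. Denote the right side of (4.2) by $K^*$. For the lower bounds we use rules that depend on the empirical distribution of the data, as in Robbins [19].

*Step 1: the limit problem.* Let $\mathcal H$ be the set of pairs $z=(H,\tau)$, where $H$ is a law on $\mathbb R$ and $\int t^2dH\le\tau<\infty$. Give $H$ the weak topology. The sets $\{\tau\le b\}$ are compact, so $\mathcal H$ is locally compact. Put $T_vz=(H*N(0,v),\tau+v)$ and $z_0=(G,\int t^2dG)$. For $x\in\mathbb R^p$, let $e(x)\in\mathcal H$ consist of the empirical law of the $x_i$ and the number $\|x\|^2/p$.

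For $\zeta$ continuous with compact support in $\mathcal H\times\mathbb R$, define $g_i^\zeta(x)=\zeta(e(x),x_i)$ and
$$
\Delta_\infty(z,\zeta)=-E\left[2\sqrt VZ_1\,\zeta(T_Vz,U)+\zeta(T_Vz,U)^2\right],\qquad U=\theta_1+\sqrt VZ_1,
$$
where $\theta_1\sim H$, $Z_1\sim N(0,1)$ and $V$ are independent. This function is concave in $\zeta$, and continuous with compact support in $z$.

Suppose that $e(\theta)\to z$ as $p\to\infty$. The empirical law of the pairs $(\theta_i,Z_i)$ then converges in probability to $H\times N(0,1)$. Given $V=v$, we have $e(X)\to T_vz$ in probability. By uniform continuity of $\zeta$ and uniform integrability, $\Delta(\theta,g^\zeta)/p\to\Delta_\infty(z,\zeta)$. By compactness, for every $b$,
$$
\sup_{\|\theta\|^2\le bp}\left|p^{-1}\Delta(\theta,g^\zeta)-\Delta_\infty(e(\theta),\zeta)\right|\to0. \tag{4.3}
$$
By the law of large numbers and bounded convergence,
$$
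\frac1p\int\Delta(\theta,g^\zeta)\,d\Pi_A\to\bar\Delta(\zeta):=\int\Delta_\infty(T_sz_0,\zeta)\,A(ds). \tag{4.4}
$$

*Step 2: only one orbit matters.* Let $\Lambda$ be a locally finite measure on $\mathcal H$. Let $L$ be its restriction to the orbit $\{T_sz_0:s\ge0\}$, regarded as a measure in $s$. We claim that
$$
\sup_\zeta\int\Delta_\infty(z,\zeta)\,d\Lambda\ge K(L,J_G). \tag{4.5}
$$
If $T_vz=T_uz_0$, then comparison of characteristic functions shows that $v\le u$ and $z=T_{u-v}z_0$, because $G$ has no normal component. So a point outside the orbit never enters it.

Let $\psi_u$ be the logarithmic derivative of the density of $G*N(0,u)$. Put $\zeta^*(T_uz_0,t)=a_L(u)\psi_u(t)$ for $0<u\le b$, and $\zeta^*=0$ elsewhere. At $z=T_sz_0$ we have $E(\sqrt vZ_1\mid U,V=v)=-v\psi_{s+v}(U)$. Hence
$$
\int\Delta_\infty(z,\zeta^*)\,d\Lambda=\int_{u\le b}J_G\,a_L^2\,d(L*F)<\infty .
$$
On bounded ranges of $\tau$, the measure that $\Lambda$ induces on $(T_Vz,U)$ is finite. For functions supported in such a range, the left side above is continuous in $L^2$ of that measure. We may therefore approximate $\zeta^*$ by continuous functions of compact support. Letting $b\to\infty$ proves (4.5). Taking $\Lambda$ to be the image of $A$ on the orbit, and using (4.4), proves (4.1).

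*Step 3: a nearly minimax limit rule.* For each $\epsilon>0$ there is a $\zeta$ with
$$
\Delta_\infty(z,\zeta)\ge-\frac\epsilon{1+\tau}\quad\text{for all }z,\qquad\bar\Delta(\zeta)\ge K^*-\epsilon. \tag{4.6}
$$
Suppose not. In $C_0(\mathcal H)\times\mathbb R$, consider the convex set of pairs lying below $((1+\tau)\Delta_\infty(\cdot,\zeta),\bar\Delta(\zeta))$ for some $\zeta$. It is disjoint from the open convex set $\{(f,r):\inf f>-\epsilon,\ r>K^*-\epsilon\}$. The Hahn–Banach and Riesz theorems give a finite measure $\nu\ge0$ and a number $\beta\ge0$, not both zero, such that
$$
\int(1+\tau)\Delta_\infty(z,\zeta)\,d\nu+\beta\bar\Delta(\zeta)\le-\epsilon\,\nu(\mathcal H)+\beta(K^*-\epsilon)\quad\text{for all }\zeta .
$$
The choice $\zeta=0$ shows that $\beta>0$, so we take $\beta=1$. Apply (4.5) with $\Lambda$ equal to $(1+\tau)\nu$ plus the image of $A$. This gives a measure $L\ge A$ with
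$$
K(L,J_G)\le K^*-\epsilon,\qquad\int\frac{L(ds)}{1+s}<\infty .
$$
Let $L_b$ be the restriction of $L$ to $[0,b]$, which belongs to $\mathcal L(A)$ for large $b$. The part of (3.1) with $u\le b$ is the same for $L_b$ as for $L$. By Jensen's inequality and $J_G(u)\le1/u$,
$$
K(L_b,J_G)\le K(L,J_G)+\iint_{s+v>b}\frac{v^2}{s+v}\,L(ds)F(dv).
$$
Since $v^2/(s+v)\le(v+v^2)/(1+s)$, the last term tends to zero as $b\to\infty$. This contradicts the definition of $K^*$.

*Step 4: exact minimaxity.* Take $\zeta$ as in (4.6), vanishing for $\tau>b$. Write now $\tau=\|\theta\|^2/p$. We claim that, for all large $p$,
$$
\Delta(\theta,g^\zeta)\ge-\frac{2\epsilon p}{1+\tau}\quad\text{for every }\theta. \tag{4.7}
$$
For $\tau\le16b$ this follows from (4.3) and (4.6). Let $\tau>16b$. The noise density is radial and nonincreasing, so at distance $\rho$ it is at most the reciprocal of the volume of a ball of radius $\rho$. Hence
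$$
\Pr\nolimits_\theta(\|X\|^2\le bp)\le\left(\frac{\sqrt b}{\sqrt\tau-\sqrt b}\right)^p\le\left(2\sqrt{b/\tau}\right)^p .
$$
It follows that
$$
|\Delta(\theta,g^\zeta)|\le C_1p(1+\sqrt\tau)\left(2\sqrt{b/\tau}\right)^p\le\frac{C_2\,p\,2^{-p}}{1+\tau},
$$
with constants independent of $p\ge3$ and $\theta$. This proves (4.7).

Let $g^0(x)=-a(p-2)x/\|x\|^2$, with $a=1/EV^{-1}$. We use the association argument of [21, 7]. The functions $2-a/v$ and $E_v(v/\|X\|^2)$ are both nondecreasing in $v$, and the first has mean one. Stein's identity and Jensen's inequality therefore give
$$
\Delta(\theta,g^0)=a(p-2)^2E\left[\left(2-\frac aV\right)\frac V{\|X\|^2}\right]
\ge a(p-2)^2E\frac V{p(\tau+V)}\ge\frac{c_0p}{1+\tau},
$$
where $c_0=aE\min(V,1)/9$.

Take $\epsilon<c_0/2$ and $\eta=2\epsilon/c_0$. By concavity of the saving and (4.7), the estimator
$$
X+(1-\eta)g^\zeta(X)+\eta g^0(X)
$$
is minimax for all large $p$. It is permutation equivariant. By (4.4), the lower limit of its Bayes saving per coordinate is at least $(1-\eta)(K^*-\epsilon)$. Let $\epsilon\to0$. ∎

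## 5. APPLICATIONS

Throughout this section $\Sigma=Q=I$.

**Corollary 1.** *Let $p\ge3$ and $V\le2v_0$ almost surely. For every estimator $\delta$ there is a minimax estimator $\delta^*$ such that, for all $\theta$ and an absolute constant $C$,*
$$
R(\theta,\delta^*)\le R(\theta,\delta)+Cv_0\sqrt p\,\log\left(2+\frac{\|\theta\|^2}{pv_0}\right).
$$

*Proof.* The middle term of (2.10) vanishes, and $EV\le2v_0$. ∎

*Remark 2.* No homogeneity, unimodality or smoothness of $\delta$ is required, and $\delta$ need not be minimax under normality. It may be Stein's limited translation estimator with a truncation point chosen from the data, a thresholding rule, or the empirical Bayes estimator of Jiang and Zhang [15].

**Corollary 2.** *Let the noise law be $(1-\epsilon)N_p(0,I)+\epsilon N_p(0,tI)$, with $0<\epsilon<1$ and $t>0$. The limiting price, in the sense of (3.4), is*
$$
\begin{cases}
(1-\epsilon)(1-2t)^2,& t<1/2,\\
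0,& 1/2\le t\le2,\\
\epsilon(t-2)^2/t,& t>2.
\end{cases}
$$

*Proof.* For $t\ne1$, apply Theorem 2(b) with $v_1=v_2$. For $t=1$, apply Theorem 2(a). ∎

*Remark 3.* As $\epsilon$ and $t$ tend to zero, the noise law tends to the standard normal in total variation, uniformly in $p$. Yet the price tends to $1$, which is the whole risk of $X$ per coordinate. Thus rare observations that are unusually *accurate* can make minimaxity as expensive as possible. The order of limits matters here, since $P\to\infty$ is taken before $\epsilon$ and $t$ tend to zero.

The threshold in Theorem 2 already appears for exchangeable priors.

**Corollary 3.** *Assume that $EV^2$ and $EV^{-1}$ are finite. The limits (4.1) and (4.2) agree for all $G$ and $A$ if and only if $V\le2v_0$ almost surely.*

*Proof.* Sufficiency follows by integrating Corollary 1 against $\Pi_A$.

For necessity, take $A$, $L$, $w$ and $\eta$ from the proof of Theorem 2(a). By the Cauchy–Schwarz inequality, as measures,
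$$
a_L^2\,(L*F)\le a_A^2\,(A*F)+a_{L-A}^2\,((L-A)*F).
$$
The last measure is finite because $EV^2<\infty$. Use this bound on $[w,\infty)$, and use (3.5) below $w$. Since $J_G$ is nonincreasing,
$$
K(A,J_G)-K(L,J_G)\ge c_1J_G(w-\eta/2)-c_2J_G(w),
$$
with $c_1>0$ and $c_2<\infty$ independent of $G$.

Let $G$ have density proportional to $(1+\cos kt)e^{-t^2/2\rho}$. This continuous density has zeros, so $G$ has no normal component. With $k'=k\rho/(\rho+u)$, the density of $G*N(0,u)$ is proportional to
$$
\left(1+e^{-kk'u/2}\cos k't\right)e^{-t^2/2(\rho+u)} .
$$
Averaging over a period shows that, as $\rho\to\infty$,
$$
J_G(u)\to k^2\left\{1-(1-e^{-k^2u})^{1/2}\right\}.
$$
This limit lies between $\frac12k^2e^{-k^2u}$ and $k^2e^{-k^2u}$. Taking first $k$ and then $\rho$ large makes $J_G(w)/J_G(w-\eta/2)$ as small as we please. Hence $K(L,J_G)<K(A,J_G)$. ∎

For the most familiar mixtures, minimaxity is costly even at a single point.

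**Corollary 4.** *Suppose that $F$ has finite mean and a density that is positive on $(0,\infty)$, as for the multivariate $t$ with more than two degrees of freedom. There is a constant $c>0$, depending only on $F$, such that every minimax estimator satisfies $R(\theta,\delta)\ge cp$ for all $p$ and all $\theta$.*

*Proof.* In Lemma 5, let $\Pi_0$ be the unit mass at $\theta$, so that $\mathcal I(u)=pJ(u)$ with $J(u)=1/u$. Let $A$ be the unit mass at $0$, so that $K(A,J)=EV$. Let $L$ be $A$ plus a mass $t$ at a point $s>EV$. If $l$ is the density of the law of $s+V$ with respect to $F$, then
$$
\frac{K(A,J)-K(L,J)}t=\int\frac{l\,\{u(2s-u)-(u-s)^2tl\}}{u(1+tl)}\,F(du)\to s-EV>0
$$
as $t\to0$, by dominated convergence. Fix a small $t$, and put $c=EV-K(L,J)$. ∎

## REFERENCES

[1] Berger, J. O. (1975). Minimax estimation of location vectors for a wide class of densities. *Ann. Statist.* **3**, 1318–1328.

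[2] Berger, J. O. (1982). Bayesian robustness and the Stein effect. *J. Amer. Statist. Assoc.* **77**, 358–368.

[3] Bhagwat, P., Strawderman, W. E., and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

[4] Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 511–528. Academic Press, New York.

[5] Brandwein, A. C., and Strawderman, W. E. (1991). Generalizations of James–Stein estimators under spherical symmetry. *Ann. Statist.* **19**, 1639–1650.

[6] Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855–903.

[7] Chou, J.-P., and Strawderman, W. E. (1990). Minimax estimation of means of multivariate normal mixtures. *J. Multivariate Anal.* **35**, 141–150.

[8] Cover, T. M., and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley, Hoboken.

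[9] Efron, B., and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators. Part I: The Bayes case. *J. Amer. Statist. Assoc.* **66**, 807–815.

[10] Fathi, M., Goldstein, L., Reinert, G., and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* **50**, 2737–2766.

[11] Fourdrinier, D., Kortbi, O., and Strawderman, W. E. (2008). Bayes minimax estimators of the mean of a scale mixture of multivariate normal distributions. *J. Multivariate Anal.* **99**, 74–93.

[12] George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* **14**, 188–205.

[13] Hansen, B. E. (2015). Shrinkage efficiency bounds. *Econometric Theory* **31**, 860–879.

[14] Hodges, J. L., and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* **23**, 396–407.

[15] Jiang, W., and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37**, 1647–1684.

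[16] Koenker, R., and Gu, J. (2026). Robustifying empirical Bayes. arXiv:2603.00704.

[17] Maruyama, Y. (2003). Admissible minimax estimators of a mean vector of scale mixtures of multivariate normal distributions. *J. Multivariate Anal.* **84**, 274–283.

[18] Merhav, N., Guo, D., and Shamai, S. (2010). Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions. *IEEE Trans. Inform. Theory* **56**, 1400–1416.

[19] Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. In *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 131–148. Univ. of California Press, Berkeley.

[20] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

[21] Strawderman, W. E. (1974). Minimax estimation of location parameters for certain spherically symmetric distributions. *J. Multivariate Anal.* **4**, 255–264.
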